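\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Log}{\mathcal{L}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\nx}{\mathrm{nx}}
\renewcommand{\phi}{\varphi}

\title{A Completeness Criterion for Monotone Coalgebraic\\ Dynamic Logics with Angelic and Demonic Choice}
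\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansen and Kupke proved weak completeness for dynamic logics with positive operations over a left-quantalic monad with a diamond-like modality. We replace their sufficient conditions by an exact criterion, for a larger language. Let $T$ be any monad on sets, equipped with a monotone predicate lifting whose transpose is a monad morphism, and with a one-step sound and complete base logic. Actions denote predicate transformers. They are built with composition, tests, angelic and demonic choice, and any selection of angelic iteration, demonic iteration and dual. We show that the usual calculus with fixpoint induction is weakly complete if and only if three conditions hold: dual is not combined with an iteration; $T$ can represent binary angelic choice if angelic iteration is present; and $T$ can represent binary demonic choice if demonic iteration is present. In particular, dual-free Game Logic with both choices and both iterations is complete, with no bound on fixpoint alternation. All the negative cases follow from a single algebra whose atomic actions are deterministic.
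\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL) and Game Logic (GL) axiomatise iteration in the same way, by a fixpoint axiom and an induction rule. Whether these suffice depends on the rest of the language, because every invariant used in an induction must be a formula. They suffice for PDL \cite{KP}, for dual-free GL \cite{Parikh} and for the modal $\mu$-calculus \cite{Wal}. Hansen and Kupke \cite{HK} gave a coalgebraic account of the first two results. Their theorem assumes a left-quantalic monad, a diamond-like monotone modality and positive operations on actions. They proposed extending it to a theorem that covers full GL.

Several neighbouring results are known. Without iteration, completeness holds for GL \cite{Pauly}, for coalgebraic dynamic logics \cite{HKL} and for many-valued versions of them \cite{HP}. Filtration extends to continuous $\mu$-calculi \cite{RV}, and Schr\"oder and Venema \cite{SV} treat flat coalgebraic fixpoint operators of restricted form. None of these languages allows fixpoint alternation. A completeness proof for full GL was published in \cite{EHKMV}, but it relies on a cyclic system from \cite{AL} that Kloibhofer \cite{Klo} showed to be incomplete. Abou El Wafa and Platzer \cite{AP} obtain a complete calculus by adding axioms for sabotage.

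The main result of this paper, Theorem~\ref{thm:main}, determines exactly when the original axioms are complete. From \cite{HK} we retain a monad $T$, a monotone lifting whose transpose is a monad morphism, and a one-step sound and complete base logic. No order on $T$ is assumed. The language has composition, tests and both choices, together with any of angelic iteration, demonic iteration and dual. Without dual, completeness holds precisely when each player who may iterate has a binary choice that is represented by an element of $T\{0,1\}$. With dual and an iteration, it fails for every $T$.

The positive half removes the quantalic hypothesis of \cite{HK}. It also covers dual-free GL with both iterations, where least and greatest fixpoints alternate to any depth. We derive it from a model existence theorem (Theorem~\ref{thm:tame}) that allows dual and restricts only the bodies of least fixpoints. The negative half applies to deterministic and Kripke semantics as well as to neighbourhood semantics.

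The model construction adapts Kozen's context rule and his priority argument for aconjunctive formulas \cite{Kozen}; see also the thin refutations of \cite{Wal}. Expressing such a rule by inserting tests is an idea of \cite{EHKMV}, following \cite{AL}. Our formulas need not be aconjunctive, and two further steps deal with this. We use the monad to send different obligations of a loop to different successors, and we postpone the context rule until a successor has been chosen. The negative half exploits the fact that single-exit loops cannot follow a complete graph on three states. Obstructions of this kind are known in process algebra \cite{Milner} and structured programming \cite{KT}.

\section{Coalgebraic Dynamic Logic}

\subsection{Coalgebraic modal logic}

Let $(T,\eta,\mu)$ be a monad on $\mathsf{Set}$, and let $\lambda$ be a unary predicate lifting for $T$. For $t\in TX$ and $U\subseteq X$, write $t\models\Diamond U$ if $t\in\lambda_X(U)$, and $t\models\Box U$ if $t\notin\lambda_X(X\setminus U)$. A \emph{one-step formula} over $X$ is a Boolean combination of expressions $\Diamond U$.

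A \emph{rank-1 axiom} is a Boolean combination of formulas $\Diamond\phi$ with $\phi$ propositional. Its instances over $X$ arise by substituting subsets of $X$ for the variables. A set $\Ax$ of such axioms is \emph{one-step sound} if every $t\in TX$ satisfies all instances over $X$. It is \emph{one-step complete} if, for finite $X$, every set of one-step formulas that is propositionally consistent with these instances is satisfied by some $t\in TX$.

The following \emph{standing assumptions} apply throughout.
\begin{itemize}
\item The lifting $\lambda$ is monotone, and its transpose is a monad morphism from $T$ to the neighbourhood monad.
\item $\Ax$ is one-step sound and one-step complete.
\end{itemize}
For $k\colon X\to TY$ put $k^\sharp=\mu_Y\circ Tk$. The monad morphism condition says that, for $\heartsuit=\Diamond$ and hence also for $\heartsuit=\Box$,
\begin{equation}\label{eq:monad}
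\eta(x)\models\heartsuit U\iff x\in U,\qquad
k^\sharp(t)\models\heartsuit U\iff t\models\heartsuit\{x\mid k(x)\models\heartsuit U\}.
\end{equation}

\begin{definition}[Joins and meets]
We say that $\lambda$ \emph{has joins} if some $t\in T\{0,1\}$ satisfies $\Diamond U$ exactly for the nonempty sets $U$. It \emph{has meets} if some $t\in T\{0,1\}$ satisfies $\Diamond U$ exactly for $U=\{0,1\}$.
\end{definition}

If $\lambda$ has joins, then by \eqref{eq:monad} every finite nonempty family $t_i\in TY$ gives an element $\bigsqcup_i t_i\in TY$ that satisfies $\Diamond U$ iff some $t_i$ does. It satisfies $\Box U$ iff every $t_i$ does. If $\lambda$ has meets, there is an element $\sqcap_i\, t_i$ with the dual properties. For a family with one member, neither assumption is needed.

\begin{example}\label{ex:monads}
The monotone neighbourhood monad $\Mon$, with $t\models\Diamond U$ iff $U\in t$, has joins and meets. The powerset monad $\Pow$ with the Kripke diamond has joins only. The identity monad has neither. Suitable base logics are, respectively, monotone modal logic, $\mathbf K$, and the axioms saying that $\Diamond$ commutes with $\neg$ and $\wedge$.
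\end{example}

\subsection{Dynamic syntax and semantics}

Fix countably infinite sets of atomic propositions $p$ and atomic actions $a$. For $O\subseteq\{*,\times,d\}$, the \emph{$O$-formulas} and \emph{$O$-actions} are given by
\begin{align*}
\phi&::=p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid\dm\alpha\phi,\\
\alpha&::=a\mid\phi?\mid\phi!\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha\cap\alpha\mid\alpha^o\quad(o\in O).
\end{align*}
Actions $\alpha^*$ and $\alpha^\times$ are called \emph{loops}.

\begin{definition}[Algebraic and coalgebraic semantics]
An \emph{algebra} is a Boolean algebra with a monotone unary operation for each atomic action. Given a valuation, formulas denote elements and actions denote monotone maps. The formula $\dm\alpha\phi$ denotes $\alpha(\phi)$, the choices $\cup$ and $\cap$ are pointwise join and meet, and
\begin{gather*}
\phi?(x)=\phi\wedge x,\quad \phi!(x)=\phi\vee x,\quad
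(\alpha;\beta)(x)=\alpha(\beta(x)),\quad \alpha^d(x)=\neg\alpha(\neg x),\\
\alpha^*(x)=\min\{y\mid x\vee\alpha(y)\le y\},\qquad
\alpha^\times(x)=\max\{y\mid y\le x\wedge\alpha(y)\}.
\end{gather*}
An action is \emph{defined} if, for each loop in it, this minimum or maximum exists for all $x$. It is then a fixpoint. We also allow elements of the algebra as tests.

A \emph{$T$-model} consists of a set $X$, coalgebras $f_a\colon X\to TX$ and a valuation. Its algebra is $\Pow X$, with $a(U)=\{x\mid f_a(x)\models\Diamond U\}$. Validity and satisfiability refer to $T$-models.
\end{definition}

Complex actions thus denote predicate transformers, and we do not require these to come from Kleisli arrows of $T$. When they do, \eqref{eq:monad} shows that composition agrees with Kleisli composition. Remark~\ref{rem:HK} completes the comparison with \cite{HK}.

\subsection{The axiomatisation}

\begin{definition}[Dynamic logic]
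The logic $\Log_O$ operates on $O$-formulas. It has propositional reasoning, all substitution instances of $\Ax$ for each atomic modality $\dm a$, and the rule that infers $\dm\alpha\phi\to\dm\alpha\psi$ from $\phi\to\psi$. For the constructors in its language it has the axioms
\[
\begin{array}{ll}
\dm{\psi?}\phi\leftrightarrow\psi\wedge\phi &
\dm{\psi!}\phi\leftrightarrow\psi\vee\phi\\
\dm{\alpha\cup\beta}\phi\leftrightarrow\dm\alpha\phi\vee\dm\beta\phi\qquad &
\dm{\alpha\cap\beta}\phi\leftrightarrow\dm\alpha\phi\wedge\dm\beta\phi\\
\dm{\alpha;\beta}\phi\leftrightarrow\dm\alpha\dm\beta\phi &
\dm{\alpha^d}\phi\leftrightarrow\neg\dm\alpha\neg\phi\\
\dm{\alpha^*}\phi\leftrightarrow\phi\vee\dm\alpha\dm{\alpha^*}\phi &
\dm{\alpha^\times}\phi\leftrightarrow\phi\wedge\dm\alpha\dm{\alpha^\times}\phi
\end{array}
\]
and the rules
\[
\frac{\phi\vee\dm\alpha\psi\to\psi}{\dm{\alpha^*}\phi\to\psi}
\qquad\qquad
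\frac{\psi\to\phi\wedge\dm\alpha\psi}{\psi\to\dm{\alpha^\times}\phi}.
\]
It is \emph{weakly complete} if it derives every valid $O$-formula.
\end{definition}

\begin{proposition}\label{prop:sound}
If the atomic operations of an algebra satisfy $\Ax$ and all actions are defined in it, then every theorem of $\Log_O$ has value $1$. In particular, $\Log_O$ is sound for $T$-models. In the Lindenbaum algebra of $\Log_O$, all $O$-actions are defined, and under the canonical valuation each $O$-formula denotes its own class.
\end{proposition}
\begin{proof}
The first claim is an induction on derivations, and it applies to $T$-models by one-step soundness. The last claim is an induction on formulas and actions. For a loop, the axiom and the rule state that the required minimum or maximum is attained.
\end{proof}

\subsection{Normal forms and expansions}

A \emph{move} is an action $a$ or $a^d$, and a \emph{literal} is one of $p,\neg p,\top,\bot$. An action is \emph{normal} if dual occurs in it only in moves and its test formulas are normal. A formula is normal if it has the form $\dm{\alpha_1}\cdots\dm{\alpha_n}\ell$, with normal actions $\alpha_i$ and a literal $\ell$. We write it as the sequence $\alpha_1\cdots\alpha_n\ell$.

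Every formula has a \emph{normal form}. To obtain it, use $\phi\wedge\psi=\dm{\phi?}\psi$ and $\neg\dm\alpha\phi=\dm{\alpha^d}\neg\phi$, and push dual inwards. Dual is an involution that commutes with composition and exchanges $\cup$ with $\cap$, $*$ with $\times$, and $\psi?$ with $(\neg\psi)!$. These steps preserve definedness and values in every algebra.

From now on we distinguish different occurrences of an expression. The \emph{parts} of a normal action $\alpha$ are the occurrences of subactions outside test formulas, including $\alpha$ itself. Moves count as indivisible, and a part that is a move is called a \emph{place}. A sequence of actions denotes its composite.

\begin{definition}[Remainder and expansion]
For a place $\pi$ of $\alpha$, the \emph{remainder} $r(\pi,\alpha)$ is the following sequence of parts of $\alpha$. It is empty if $\alpha=\pi$. If $\pi$ lies in the immediate subaction $\beta$ of $\alpha$, then
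\[
r(\pi,\alpha)=
\begin{cases}
r(\pi,\beta)\,\gamma&\text{if }\alpha=\beta;\gamma,\\
r(\pi,\beta)\,\alpha&\text{if $\alpha$ is a loop},\\
r(\pi,\beta)&\text{otherwise}.
\end{cases}
\]
The \emph{expansion} $D_\alpha(e)$ is a bounded lattice term whose variables are $e$, places and test formulas:
\[
\begin{array}{ll}
D_\pi(e)=\pi & D_{\beta;\gamma}(e)=D_\beta(D_\gamma(e))\\
D_{\psi?}(e)=\psi\wedge e & D_{\psi!}(e)=\psi\vee e\\
D_{\beta\cup\gamma}(e)=D_\beta(e)\vee D_\gamma(e)\qquad & D_{\beta\cap\gamma}(e)=D_\beta(e)\wedge D_\gamma(e)\\
D_{\beta^*}(e)=e\vee D_\beta(0) & D_{\beta^\times}(e)=e\wedge D_\beta(1).
\end{array}
\]
In an algebra, $D_\alpha[e;x]$ is the value of this term when each place $\pi$ has the value $\pi(r(\pi,\alpha)(x))$.
\end{definition}

The variable $e$ represents finishing $\alpha$ without making a move. The next lemma is a form of the usual elimination of unguarded recursion.

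\begin{lemma}[Expansion]\label{lem:exp}
Let $\alpha$ be normal and defined in an algebra. For all elements $x,y$:
\begin{enumerate}
\item $\alpha(x)=D_\alpha[x;x]$.
\item $x\vee\alpha(y)\le y$ iff $x\vee D_\alpha[0;y]\le y$, and $y\le x\wedge\alpha(y)$ iff $y\le x\wedge D_\alpha[1;y]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a distributive lattice, every term satisfies $D(0)\le D(e)\le e\vee D(0)$ and $e\wedge D(1)\le D(e)\le D(1)$. So item~1 for $\alpha$ implies item~2 for $\alpha$.

We prove item~1 by induction. Only loops need an argument. Let $\alpha=\beta^*$ and $y=\alpha(x)$. By item~2 for $\beta$, the element $y$ is the least prefixpoint of the monotone map $x\vee D_\beta[0;-]$. Hence $y=x\vee D_\beta[0;y]$. This equals $D_\alpha[x;x]$, since $r(\pi,\alpha)(x)=r(\pi,\beta)(y)$. The case $\beta^\times$ is dual.
\end{proof}

\begin{definition}[Words and transitions]
A \emph{transition} is either an \emph{exit} $\beta w\to w$ or an \emph{advance} $\beta w\to r(\pi,\beta)w$, where $\pi$ is a place of $\beta$. The \emph{words} of a normal formula are the sequences reachable by transitions from it or from a test formula occurring in it.
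\end{definition}

A word is determined by its first letter, which is an occurrence in the formula. Indeed, what follows an occurrence can be read from the syntax tree. If $\alpha$ is followed by $w$, then the left factor of $\alpha=\beta;\gamma$ is followed by $\gamma w$, the body of a loop $\alpha$ by $\alpha w$, and any other immediate subaction by $w$. So a formula has finitely many words.

\begin{lemma}[Dominant word]\label{lem:dom}
Every infinite sequence of transitions has a word $Lw$, with $L$ a loop, that is a suffix of all its words from some point on and is the source of infinitely many advances.
\end{lemma}
\begin{proof}
Let $n$ be the least length that occurs infinitely often. Eventually no word is shorter, and from then on the suffix $w$ of length $n-1$ is constant. The letter $\beta$ before $w$ is affected only by transitions from $\beta w$. Such a transition must be an advance with a nonempty remainder, and it replaces $\beta$ by the last letter of $r(\pi,\beta)$. That letter is $\beta$ if $\beta$ is a loop, and a proper part of $\beta$ otherwise. As there are infinitely many such transitions, $\beta$ is eventually a fixed loop.
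\end{proof}

We call $Lw$ the \emph{dominant word} of the sequence.

\section{Weak Completeness}

In this section we construct models for consistent formulas whose least fixpoints satisfy the following condition.

\begin{definition}[Tame formula]\label{def:tame}
The moves $a$ and $a^d$ \emph{clash} with each other. In addition, $a$ clashes with itself if $\lambda$ does not have joins, and $a^d$ clashes with itself if $\lambda$ does not have meets. No other moves clash. A normal loop $\alpha^*$ is \emph{tame} if at least one of the following holds:
\begin{enumerate}
\item[(a)] no two places of $\alpha$, distinct or not, carry clashing moves;
\item[(b)] no part of $\alpha$ has the form $\beta\cap\gamma$ or $\beta^\times$.
\end{enumerate}
A formula is tame if every $*$-loop in its normal form, including those inside tests, is tame.
\end{definition}

Condition (b) is a counterpart of aconjunctivity. Condition (a) allows arbitrary conjunctions and arbitrary alternation.

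Fix $O$ and a tame, $\Log_O$-consistent formula with normal form $\phi_0$. We calculate in the Lindenbaum algebra $\A$ of $\Log_O$, where $\phi_0\ne0$.

\subsection{Separating moves and strengthening loops}

We first refine the standard one-step existence argument (cf.~\cite{Schr}), so that two obligations share a successor only if their moves clash.

\begin{lemma}[Separation]\label{lem:sep}
Let $a$ be atomic and let $S$ be a finite set. For $s\in S$ let $m_s\in\{a,a^d\}$ and $c_s\in\A$, and assume $\bigwedge_s m_s(c_s)\ne0$. Let $Y$ consist of the sets $J\subseteq S$ such that $\bigwedge_{s\in J}c_s\ne0$ and any two distinct members of $J$ have clashing moves. Then some $t\in TY$ satisfies
\[
t\models\heartsuit_s\{J\in Y\mid s\in J\}\qquad\text{for all }s\in S,
\]
where $\heartsuit_s$ is $\Diamond$ if $m_s=a$ and $\Box$ if $m_s=a^d$.
\end{lemma}
\begin{proof}
Take an ultrafilter of $\A$ containing all $m_s(c_s)$. Let $W$ be the set of atoms of the Boolean subalgebra generated by the $c_s$. For $U\subseteq W$, declare $\Diamond U$ true iff $a(\bigvee U)$ belongs to the ultrafilter. This assignment satisfies all instances of $\Ax$ over $W$, so it is realised by some $t_0\in TW$. Thus $t_0\models\heartsuit_s\{b\in W\mid b\le c_s\}$ for all $s$.

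Fix $b\in W$. Divide $\{s\mid b\le c_s\}$ into the set $P$ with move $a$ and the set $R$ with move $a^d$. Let $(P_i)_i$ list the singleton subsets of $P$ if $\lambda$ has joins and $P\ne\emptyset$; otherwise let it consist of $P$ alone. Define $(R_j)_j$ from $R$ in the same way, using meets. Each $P_i\cup R_j$ belongs to $Y$, and we may put
\[
k(b)=\textstyle\bigsqcup_i\,\sqcap_j\ \eta(P_i\cup R_j)\in TY.
\]
If $s\in P$, then for some $i$ all the sets $P_i\cup R_j$ contain $s$. If $s\in R$, then for every $i$ one of them contains $s$. In both cases $k(b)\models\heartsuit_s\{J\mid s\in J\}$. By \eqref{eq:monad} and monotonicity, $t=k^\sharp(t_0)$ is as required.
\end{proof}

\begin{definition}[Guard]
A \emph{guard} for an action $\alpha$ in $\phi_0$ is a map $g$ from its places to $\A$. We obtain $\alpha^g$ by replacing each place $\pi$ with $\pi;g(\pi)?$. The same notation applies to parts of $\alpha$ and to sequences of parts. The \emph{trivial} guard has constant value $1$.
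\end{definition}

Each $\alpha^g$ is defined in $\A$. Indeed, apart from the presentation of its tests, it is the normal form of an $O$-action or of the dual of one. Also, $\alpha^g$ is monotone in $g$. The next lemma is a context rule that can be applied after a move inside a loop.

\begin{lemma}[Delayed context rule]\label{lem:context}
Let $L=\alpha^*$ have a guard $g$ and a place $\pi$, and let $\Gamma,c\in\A$. Let $g'$ agree with $g$ except that $g'(\pi)=g(\pi)\wedge\neg\Gamma$. Then
\[
\Gamma\wedge g(\pi)\wedge r(\pi,\alpha)^g(L^g(c))\ne0
\quad\text{implies}\quad
\Gamma\wedge g(\pi)\wedge r(\pi,\alpha)^g(L^{g'}(c))\ne0.
\]
\end{lemma}
\begin{proof}
We first show, for every part $\beta$ of $\alpha$ containing $\pi$ and every $x\in\A$, that
\begin{equation}\label{eq:guard}
\Gamma\wedge g(\pi)\wedge r(\pi,\beta)^g(x)=0\quad\text{implies}\quad\beta^{g'}(x)=\beta^g(x).
\end{equation}
For $\beta=\pi$, the hypothesis gives $g(\pi)\wedge x=g'(\pi)\wedge x$. For a composition or a choice, apply the induction hypothesis to the component containing $\pi$; the other component is unchanged. For a loop $\beta$ with body $\gamma$, put $y=\beta^g(x)$ and $y'=\beta^{g'}(x)\le y$. The hypothesis of \eqref{eq:guard} holds for $\gamma$ at $y$, and hence at $y'$. So $\gamma^g$ and $\gamma^{g'}$ agree at both points. Both points are therefore fixpoints of both defining maps, and extremality gives $y=y'$.

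Now suppose that the conclusion of the lemma fails, and put $x=L^{g'}(c)$. By \eqref{eq:guard}, $x=c\vee\alpha^{g'}(x)=c\vee\alpha^g(x)$. Hence $L^g(c)\le x$, and the premise fails too.
\end{proof}

\subsection{A tree model}

\begin{definition}[Threads and steps]
A \emph{thread} is a word of $\phi_0$ in which some letters that are $*$-loops are \emph{marked}. A mark consists of a natural number, called a \emph{token}, and a guard. All letters before a marked loop must be parts of that loop. Unmarked actions have the trivial guard. The \emph{value} $|\theta|\in\A$ of a thread $\theta$ is computed with the guards inserted.

A \emph{step} is a pair $s=(\pi,\beta\theta)$, where $\beta\theta$ is a thread and $\pi$ is a place of $\beta$. Its move $m_s$ is the move at $\pi$. If $g$ is the guard of $\beta$, then the value of $s$ is $m_s(c_s)$, where
\[
c_s=g(\pi)\wedge r(\pi,\beta)^g(|\theta|).
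\]
The \emph{target} of $s$ is the thread $r(\pi,\beta)\theta$, marked as follows. The suffix $\theta$ keeps its marks. If $\beta$ is marked, then the last letter of $r(\pi,\beta)$, which is $\beta$, keeps that mark, and we say that $s$ \emph{repeats} its token. If $\beta$ is an unmarked $*$-loop, that letter receives a fresh token and the trivial guard. The other letters are unmarked.
\end{definition}

The value of the target of $s$ is at least $c_s$. By recursion on size, we associate with each thread a lattice term in literals and steps. Put $E(\ell)=\ell$. Obtain $E(\beta\theta)$ from $D_\beta(e)$ by substituting $E(\theta)$ for $e$, the step $(\pi,\beta\theta)$ for each place $\pi$, and $E(\psi)$ for each test formula $\psi$, regarded as an unmarked thread. Inserting guards does not change $D_\beta$. Hence, by Lemma~\ref{lem:exp}, $E(\theta)$ has the value $|\theta|$. The \emph{clauses} of $E(\theta)$ are the sets of literals and steps that form the disjuncts when it is multiplied out into disjunctive normal form.

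We now build a tree. Each node $x$ carries a finite set $\Theta_x$ of threads, subject to the invariant
\begin{equation}\label{eq:inv}
\textstyle\bigwedge_{\theta\in\Theta_x}|\theta|\ne0,\quad\text{and no token occurs twice in }\Theta_x.
\end{equation}
The root carries the unmarked thread $\phi_0$.

At a node $x$, choose a clause $C_\theta$ of $E(\theta)$ for each $\theta\in\Theta_x$, so that the values of all members of these clauses have a nonzero meet. This is possible by distributivity. Make $p$ true at $x$ iff $p$ occurs in a chosen clause. Then all chosen literals are true at $x$.

For each atomic action $a$, apply Lemma~\ref{lem:sep} to the chosen steps with move $a$ or $a^d$, obtaining $Y$ and $t$. Create a child of $x$ for each $J\in Y$, and let $f_a(x)$ be the image of $t$ under the inclusion of these children into the tree. The threads of the child for $J$ are obtained in two stages.
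\begin{enumerate}
\item Take the targets of the steps in $J$. Choose the fresh tokens distinct, and larger than all tokens at $x$ and its ancestors.
\item If some step in $J$ repeats a token, let $N$ be the least repeated token, and let $s=(\pi,L\theta)$ be the step that repeats it. First reset the guards of all tokens greater than $N$ to the trivial guard. Then let $\Gamma$ be the meet of the current values of the targets of the steps in $J\setminus\{s\}$. Finally, change the guard $g$ of $N$ by replacing $g(\pi)$ with $g(\pi)\wedge\neg\Gamma$.
\end{enumerate}

\begin{lemma}\label{lem:inv}
Every child satisfies \eqref{eq:inv}. In stage~2, $\Gamma\wedge g(\pi)\ne0$ holds before $g$ is changed.
\end{lemma}
\begin{proof}
Suppose that an old token occurs in the targets of two distinct steps of $J$. At $x$, it marks a loop $L$ in a unique thread $\beta_1\cdots\beta_j\theta'$, where $\beta_j=L$. Both steps belong to the clause chosen for this thread. Their places lie in $\beta_1,\dots,\beta_j$, and hence in $L$. Their moves clash, by the definition of $Y$, so $L$ does not satisfy (a) of Definition~\ref{def:tame}. It therefore satisfies (b). But then every conjunction in $D_{\beta_1},\dots,D_{\beta_j}$ has a test formula as one argument, so a clause contains at most one such step. This contradiction shows that tokens remain unique. In particular, the step $s$ in stage~2 is unique.

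We have $\bigwedge_{s\in J}c_s\ne0$, and passing to targets or resetting guards can only increase values. This proves \eqref{eq:inv} if stage~2 does not apply. If it does, write $L=\alpha^*$ and let $c$ be the value of $\theta$ after the reset. Then
\[
\Gamma\wedge g(\pi)\wedge r(\pi,\alpha)^g(L^g(c))\ne0.
\]
This gives the second claim. By Lemma~\ref{lem:context}, it also gives $\Gamma\wedge r(\pi,\alpha)(L^{g'}(c))\ne0$, and this element is the meet of the new threads.
\end{proof}

\begin{lemma}\label{lem:finite}
No token is repeated infinitely often along a branch of the tree.
\end{lemma}
\begin{proof}
Otherwise let $N$ be the least such token. From some node on, $N$ is present and no smaller token is introduced or repeated. From there on, the guards of smaller tokens are constant, and the guard of $N$ is never reset.

Each later repetition of $N$ produces a pair $(\pi,\Gamma)$ in stage~2. The threads that form $\Gamma$ do not contain $N$. Their words come from a finite set, and each of their guards is trivial or is one of the finitely many constant guards. So only finitely many pairs are possible, and some pair occurs twice. After its first occurrence we always have $g(\pi)\le\neg\Gamma$. At its second occurrence this contradicts Lemma~\ref{lem:inv}.
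\end{proof}

\subsection{The truth lemma}

Let $X$ be the $T$-model just constructed. We evaluate words in $X$ without their marks. The proof below uses ordinal signatures, in the manner of Streett and Emerson \cite{SE}.

\begin{lemma}[Truth lemma]\label{lem:truth}
The formula $\phi_0$ is true at the root of $X$.
\end{lemma}
\begin{proof}
For $L=\alpha^\times$, $U\subseteq X$ and an ordinal $\xi$, put
\[
L_\xi(U)=\bigcap_{\zeta<\xi}\bigl(U\cap D_\alpha[X;L_\zeta(U)]\bigr).
\]
Fix a cardinal $\kappa>|X|$. By Lemma~\ref{lem:exp}, $L_\kappa=L$. A \emph{ranking} $\rho$ of a word $w$ assigns an ordinal $\le\kappa$ to each letter that is a $\times$-loop. Let $\sem w_\rho$ be the value of $w$ when each such letter $L$ is read as $L_{\rho(L)}$.

\emph{Claim.} Let $\theta$ be a thread with word $w$, and let $x\notin\sem w_\rho$. Every clause of $E(\theta)$ whose literals are true at $x$ contains a step, with place $\pi$ and word $\beta w'$, such that
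\[
x\notin\pi\bigl(\sem{r(\pi,\beta)w'}_{\rho'}\bigr)
\]
for some ranking $\rho'$, and one of the following holds:
\begin{enumerate}
\item[(i)] the step comes from the expansion of a test formula;
\item[(ii)] $\beta w'$ is a suffix of $w$, $\rho'$ agrees with $\rho$ on $w'$, and $\rho'(\beta)<\rho(\beta)$ if $\beta$ is a $\times$-loop.
\end{enumerate}

To prove this, assign $0$ to such steps and to the literals false at $x$, and assign $1$ to all other steps and literals. We show by induction on size that $E(\theta)$ evaluates to $0$. This is clear for literals.

Let $w=\beta w'$ and $U=\sem{w'}_\rho$. If $\beta$ is not a $\times$-loop, then $x\notin D_\beta[U;U]$ by Lemma~\ref{lem:exp}. If $\beta$ is a $\times$-loop, the same holds with the last letter of each remainder read as $\beta_\zeta$, for some $\zeta<\rho(\beta)$. Each argument of $D_\beta$ that is false at $x$ is replaced in $E(\theta)$ by a term that evaluates to $0$. For $U$ and for test formulas this is the induction hypothesis. For places it holds by (ii), if the other new $\times$-loops receive rank $\kappa$. Since $D_\beta$ is monotone, the claim follows.

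Now let $\theta\in\Theta_x$ have word $w$, with $x\notin\sem w_\rho$. Apply the claim to $C_\theta$ to obtain a step $s$ and a ranking $\rho'$. Let $a$ be the atomic action of $s$. By construction, $f_a(x)$ satisfies $\heartsuit_s$ of the set of children whose index $J$ contains $s$. By monotonicity, the target word of $s$, ranked by $\rho'$, is false at one of these children. That child carries the target of $s$, so the argument can be repeated there.

If $\phi_0$ were false at the root, we would thus obtain an infinite sequence of steps along a branch. Case (i) occurs only finitely often, because it moves the final literal of the word deeper into nested tests. A step of type (ii) amounts to some exits followed by an advance. So a tail of the sequence has a dominant word $Lw'$. If $L$ is a $\times$-loop, its rank eventually never increases, and it decreases infinitely often. This is impossible. If $L$ is a $*$-loop, it eventually carries a fixed token that is repeated infinitely often, contrary to Lemma~\ref{lem:finite}.
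\end{proof}

We have proved the following.

\begin{theorem}\label{thm:tame}
Under the standing assumptions, for every $O\subseteq\{*,\times,d\}$, every tame $\Log_O$-consistent formula is satisfiable in a $T$-model.
\end{theorem}

\begin{corollary}\label{cor:complete}
Under the standing assumptions:
\begin{enumerate}
\item $\Log_O$ is weakly complete if $O\subseteq\{d\}$.
\item Suppose that $d\notin O$, that $\lambda$ has joins if $*\in O$, and that $\lambda$ has meets if $\times\in O$. Then $\Log_O$ is weakly complete.
\item For $O=\{*\}$, item~2 remains true when any of $\cup$, $\cap$ and $!$ are removed from the language and the calculus. If $\cap$ is removed, $\lambda$ need not have joins.
\end{enumerate}
\end{corollary}
\begin{proof}
In item~1 there are no loops, so all formulas are tame. In item~2, a $*$-loop of a normal form arises in one of two ways. If it comes from a $*$-loop, its moves have the form $a$, and $\lambda$ has joins. If it comes from the dual of a $\times$-loop, its moves have the form $a^d$, and $\lambda$ has meets. In both cases it satisfies (a).

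In item~3 only the first case occurs. Inserting guards into these loops uses only composition and angelic tests, so the construction works in the Lindenbaum algebra of the smaller language. Without $\cap$, these loops satisfy (b).
\end{proof}

\begin{remark}\label{rem:HK}
In \cite{HK}, each $TX$ is a complete join-semilattice, a join satisfies $\Diamond U$ iff one of its members does, and Kleisli composition left-distributes over joins. Then $\eta(0)\vee\eta(1)$ shows that $\lambda$ has joins. Their iteration denotes $\bigcup_n\alpha^n(U)$. By left distributivity this is a fixpoint, so it agrees with ours.

Distributing over a join of tests shows, moreover, that every action preserves unions and so acts as a Kripke diamond. Their hypotheses as printed therefore exclude $\Mon$, although it is an intended example. Corollary~\ref{cor:complete} covers it.

Finally, their positive operations are lattice combinations of $\dm{\alpha_i}p$, $\dm{\alpha_i}\neg p$, $\dm{\alpha_i}\top$ and $\dm{\alpha_i}\bot$ that are monotone in $p$. Here $\neg p$ may be replaced by $\top$. To see this, add a new point to each nonempty successor set contained in $p$, and compare the valuations that put this point outside and inside $p$. Since $\psi!;\bot?$ denotes the constant map with value $\psi$, these operations are abbreviations in our language. Up to these abbreviations, their theorem is a case of Corollary~\ref{cor:complete}.
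\end{remark}

\section{The Exact Scope of the Axiomatisation}

We now show that items~1 and~2 of Corollary~\ref{cor:complete} list all cases in which $\Log_O$ is complete. We give a formula that is true in every powerset algebra whose atomic operations preserve disjointness. We then refute it in an algebra that validates $\Log_O$ for every $T$ and $O$.

\subsection{A valid formula}

Take thirty atomic actions $a_{vij}$ and $b_v$, with indices in $\Z_3$, and define
\begin{align*}
H_v&=\top?\cap b_v,\\
K_v&=(\neg p)?\,;\textstyle\bigcup_j\bigcap_i\,(a_{vij};H_{v+i-j}),
& K&=K_0\cap K_1\cap K_2,\\
G_v&=\textstyle\Bigl(\bigcap_{v'\ne v}(b_{v'};K)\Bigr)\cap\bigcup_i\bigcap_j\,(a_{vij};K_{v+i-j}),
& G&=G_0\cup G_1\cup G_2,
\end{align*}
and
\[
\chi=\neg\bigl(\dm{G^*}p\wedge\dm K\dm{G^*}p\bigr).
\]
The action $G_v$ selects a row of the matrix $(a_{vij})_{i,j}$, and $K_v$ selects a column. The actions $b_v$ let the single loop $G^*$ keep track of $v$. An operator \emph{preserves disjointness} if it maps any two disjoint sets to disjoint sets.

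\begin{lemma}\label{lem:valid}
If the thirty atomic actions denote monotone operators on a powerset that preserve disjointness, then $\chi$ is true everywhere.
\end{lemma}
\begin{proof}
Let $U_\xi=\bigcup_{\zeta<\xi}(p\cup G(U_\zeta))$ be the approximants of $G^*(p)$. Consider the statements
\[
A(\xi,\zeta):\ U_\xi\cap K(U_\zeta)\ne\emptyset,\qquad
B(\xi,\zeta):\ H_v(U_\xi)\cap K_v(U_\zeta)\ne\emptyset\text{ for some }v.
\]
If a point lies in $G_v(U_{\xi'})\cap K_v(U_\zeta)$, then the selected row and column share an action $a_{vij}$. As this action preserves disjointness, $B(\zeta,\xi')$ follows.

A witness for $A(\xi,\zeta)$ is outside $p$, so it lies in some $G_v(U_{\xi'})$ with $\xi'<\xi$. Thus $A(\xi,\zeta)$ implies $B(\zeta,\xi')$ for some $\xi'<\xi$.

Similarly, a witness for $B(\xi,\zeta)$ with index $v$ lies in some $G_{v'}(U_{\xi'})$ with $\xi'<\xi$. If $v'=v$, we obtain $B(\zeta,\xi')$. Otherwise the witness lies in $b_v(U_\xi)\cap b_v(K(U_{\xi'}))$. This gives $A(\xi,\xi')$, and hence $B(\xi',\xi'')$ for some $\xi''<\xi$. In both cases the pair formed by the maximum and the minimum of the two ordinals decreases lexicographically. So $B$ never holds, and neither does $A$.
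\end{proof}

\subsection{A deterministic algebra}

Let $Q=\{h_0,h_1,h_2,k_0,k_1,k_2,o\}$ be a set of \emph{labels}. For each \emph{symbol} $\sigma\in\Z_3$, define a partial transition function by
\[
\begin{array}{ll}
\delta_\sigma(h_v,a_{vij})=k_{v+i-j}&\text{if }i=\sigma,\\
\delta_\sigma(k_v,a_{vij})=\delta_\sigma(o,a_{vij})=h_{v+i-j}\quad&\text{if }j=\sigma,\\
\delta_\sigma(h_v,b_v)=h_\sigma,\\
\delta_\sigma(h_v,b_{v'})=o&\text{if }v'\ne v.
\end{array}
\]
All other values are undefined. Fix a sequence $\sigma_0\sigma_1\cdots$ in which every finite string of symbols occurs infinitely often.

\begin{definition}[The algebra $\B$]
Let $X=(Q\times\mathbb N)\cup\{\infty\}$, and call $n$ the \emph{level} of $(q,n)$. For each atomic action $a$, define $\nx_a\colon X\to X$ by $\nx_a(\infty)=\infty$, $\nx_a(q,0)=(h_0,0)$ and
\[
\nx_a(q,n+1)=
\begin{cases}
(\delta_{\sigma_n}(q,a),n)&\text{if this is defined},\\
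\infty&\text{otherwise}.
\end{cases}
\]
The algebra $\B$ consists of the finite subsets of $Q\times\mathbb N$ and their complements in $X$, with $a(U)=\nx_a^{-1}(U)$.
\end{definition}

These operations are Boolean endomorphisms of $\B$, so $a^d=a$. By \eqref{eq:monad} they are induced by the coalgebras $\eta\circ\nx_a$. Hence they satisfy $\Ax$.

The main task is to show that all loops are defined in $\B$. Their values may differ from those in $\Pow X$. We need two combinatorial lemmas. A \emph{$(\sigma,\tau)$-successor} of a pair $(q,q')$ of labels is a pair $(\delta_\sigma(q,a),\delta_\tau(q',a))$, for an action $a$ that makes both entries defined. The pairs $(h_v,k_v)$ and $(k_v,h_v)$ are called \emph{matched}, with \emph{vertex} $v$.

\begin{lemma}\label{lem:labels}
\leavevmode
\begin{enumerate}
\item The only $(\sigma,\tau)$-successor of $(h_v,k_v)$ is $(k_{v+\sigma-\tau},h_{v+\sigma-\tau})$. The only one of $(k_v,h_v)$ is $(h_{v+\tau-\sigma},k_{v+\tau-\sigma})$.
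\item For $v\ne v'$, the pairs $(k_v,k_{v'})$, $(k_v,h_{v'})$ and $(h_{v'},k_v)$ have no successors.
\item Taking $(0,1)$-successors three times, from any pair, can only produce a matched pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Items~1 and~2 are read from the definition. For item~3, count the $h$-labels in the pair. If there are none, there is no $(0,1)$-successor. If there is one, every successor is matched. If there are two, only the actions $b_v$ apply. Two distinct $h$-labels then lead to a pair containing $o$, and two equal ones lead to $(h_0,h_1)$ or $(o,o)$.
\end{proof}

The second lemma collects standard facts about finite automata.

\begin{lemma}\label{lem:aut}
Let a finite deterministic automaton read a sequence in which every string occurs infinitely often, and let $Z$ be the set of states visited infinitely often. Then $Z$ is closed under all symbols. Moreover, there are a nonempty set $Z_0\subseteq Z$ and a string $m$ such that:
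\begin{enumerate}
\item $Z_0\cdot um=Z_0$ for every string $u$;
\item any two states of $Z$ are reached from states of $Z_0$ by strings of equal length.
\end{enumerate}
\end{lemma}
\begin{proof}
From any state, some string leads into a terminal strongly connected component and visits all its states. Treating the possible starting states one after another, we concatenate such strings into one that works from every state. This string occurs infinitely often, so $Z$ is a terminal component.

Choose $m$ so that $Z_0=Z\cdot m$ has least cardinality. Then $Z_0\cdot um\subseteq Z_0$, and minimality forces equality. For item~2, reach the two states from $Z_0$ by strong connectedness. Then use item~1 to prefix strings of the form $um$ that equalise the lengths.
\end{proof}

\begin{proposition}\label{prop:defined}
Every action is defined in $\B$.
\end{proposition}
\begin{proof}
By induction and duality, it suffices to show that $\alpha^*(c)$ exists whenever $c\in\B$ and $\alpha$ is a defined normal action with tests in $\B$. By Lemma~\ref{lem:exp}, we need a least prefixpoint of
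\[
F(y)=c\vee D_\alpha[0;y].
\]
The set $P$ of prefixpoints of $F$ in $\B$ is nonempty and is closed under $F$ and under finite meets.

\emph{Lower and upper solutions.}
Consider the words of $\alpha^*c$, treating $c$ and the tests as constants. Apart from $c$, the words reachable from $\alpha^*c$ have the form $w=R\,\alpha^*c$, where $R$ is a sequence of parts of $\alpha$. Define subsets of $X$ by
\[
\lo(w)=\bigcup_n R(F^n(0)),\qquad \hi(w)=\bigcap_{y\in P}R(y),\qquad \lo(c)=\hi(c)=c.
\]
Then $\lo(w)\subseteq\hi(w)$. If $\lo(\alpha^*c)$ is finite, the chain $F^n(0)$ stabilises at the least prefixpoint. If $\hi(\alpha^*c)$ is cofinite, then $P$ is finite and its meet is the least prefixpoint. Assume, for a contradiction, that neither holds.

Both $S=\lo$ and $S=\hi$ satisfy
\begin{equation}\label{eq:local}
S(\beta w)=D_\beta(S(w)),\quad\text{with each place $\pi$ read as }\nx_{a_\pi}^{-1}\bigl(S(r(\pi,\beta)w)\bigr),
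\end{equation}
where $a_\pi$ is the atomic action at $\pi$. Indeed, lattice terms and preimages commute with directed unions and with downward directed intersections. For parts $\beta$ of $\alpha$, the equation therefore follows from Lemma~\ref{lem:exp}. For $\beta=\alpha^*$, it follows from $\bigcup_nF^n(0)=\bigcup_nF^{n+1}(0)$ and $\bigcap P=\bigcap_{y\in P}F(y)$.

\emph{A finite automaton.}
If $\infty\in\lo(w)$, then $\lo(w)$ is cofinite. If $\infty\notin\hi(w)$, then $\hi(w)$ is finite. Choose $n_0$ so that all points of level at least $n_0$ agree with $\infty$ on membership in these particular sets, in $c$, and in the tests of $\alpha$.

A \emph{state} $z$ assigns two subsets $\lo_z(w),\hi_z(w)$ of $Q$ to each word $w$. Let $z_n$ be the state that records level $n$ of $\lo$ and $\hi$. For any state $z$ and symbol $\sigma$, define $z\cdot\sigma$ by evaluating \eqref{eq:local} at each label $q$, by induction on the length of the word. In this evaluation, $c$ and the tests have their truth values at $\infty$. A place $\pi$ has the truth value of
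\[
\delta_\sigma(q,a_\pi)\in S_z(r(\pi,\beta)w)
\]
if $\delta_\sigma(q,a_\pi)$ is defined, and that of $\infty\in S(r(\pi,\beta)w)$ otherwise. Then $z_{n+1}=z_n\cdot\sigma_n$ for $n\ge n_0$. Take $Z$, $Z_0$ and $m$ from Lemma~\ref{lem:aut}.

A \emph{configuration} is a tuple $(w;z,q;z',q')$ with
\[
z,z'\in Z,\qquad q\in\lo_z(w),\qquad q'\notin\hi_{z'}(w).
\]
By our assumption, there is a configuration with word $\alpha^*c$.

\emph{Descent.}
Let $(w;z,q;z',q')$ be a configuration, and suppose that $z=y\cdot\sigma$ and $z'=y'\cdot\tau$ with $y,y'\in Z$. We claim that some exits followed by one advance lead to a configuration $(w_1;y,q_1;y',q_1')$, where $(q_1,q_1')$ is a $(\sigma,\tau)$-successor of $(q,q')$. Moreover, every word before the advance forms a configuration with $z,q,z',q'$.

The argument is that of the monotone Karchmer--Wigderson game \cite{KW}. The word $w$ is not $c$, so write $w=\beta w'$. The term $D_\beta$ is true in the evaluation for $\lo_z$ at $q$, and false in the evaluation for $\hi_{z'}$ at $q'$. By monotonicity, some variable is true in the first evaluation and false in the second. It is not a test. If it is $e$, exit to $w'$ and repeat the argument. Otherwise it is a place $\pi$, and we advance to $w_1=r(\pi,\beta)w'$.

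Suppose that $\delta_\sigma(q,a_\pi)$ is undefined. Then $\infty\in\lo(w_1)$, so $\infty$ and all points of level at least $n_0$ belong to $\lo(w_1)\subseteq\hi(w_1)$. As $y'$ records such a level, $\pi$ is true in the second evaluation too, a contradiction. Dually, if $\delta_\tau(q',a_\pi)$ is undefined, then none of these points belongs to $\hi(w_1)$, and $\pi$ is false in the first evaluation. So both labels are defined, and the claim follows.

\emph{Each word has at most one vertex.}
Suppose that two configurations with the same word have matched labels with different vertices. Combining the first half of either with the second half of the other gives two more configurations. At least one of these has a pair of labels listed in Lemma~\ref{lem:labels}(2). Every state of $Z$ has a predecessor in $Z$, so this contradicts descent.

\emph{Rounds.}
Take a configuration with $z,z'\in Z_0$, and two strings $u,u'$ of equal length. By Lemma~\ref{lem:aut}(1), there are $y,y'\in Z_0$ with $z=y\cdot um$ and $z'=y'\cdot u'm$. Apply descent backwards along these two runs. We call this a \emph{round}. It ends in a configuration whose states are again in $Z_0$.

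By Lemma~\ref{lem:aut}(2) and descent, some configuration has both states in $Z_0$. After a round with $u=000$ and $u'=111$, its labels are matched, by Lemma~\ref{lem:labels}(3). From then on we use rounds in which $u$ and $u'$ are single symbols. By Lemma~\ref{lem:labels}(1), the labels stay matched, and the vertex is constant until the last advance of the round. By choosing $u$ and $u'$, we can make the new vertex any element of $\Z_3$.

\emph{The contradiction.}
Call an infinite sequence of such rounds \emph{varied} if at least two vertices each occur at the end of infinitely many rounds. Varied sequences exist. Choose one whose dominant word $Lw$ is as long as possible, and let $v$ be the vertex of $Lw$. Some round ends with a vertex other than $v$, at a word that has $Lw$ as a suffix. Keep the sequence up to that point, and continue with rounds that alternate between the two vertices other than $v$.

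The new sequence is varied. It never again has vertex $v$, so it never again visits the word $Lw$. A transition replaces only the first letter of a word, so $Lw$ remains a proper suffix of all later words. The new dominant word is therefore longer than $Lw$, contrary to our choice.
\end{proof}

\begin{lemma}\label{lem:false}
In $\B$, with $p=\{(h_v,0)\mid v\in\Z_3\}$, the formula $\chi$ is false at $\infty$.
\end{lemma}
\begin{proof}
Let $U=G^*(p)$, so that $U=p\cup G(U)$. We show by induction on $n$ that, for all $v$,
\[
(h_v,n)\in H_v(U),\qquad (k_v,n)\in K_v(U),\qquad (o,n)\in K_v(U).
\]
At level $0$, every atomic action leads to $(h_0,0)\in p$. So each point of $p$ lies in every $H_v(U)$, and the other two assertions follow.

At level $n+1$, the column $j=\sigma_n$ proves the assertions for $k_v$ and $o$. From $(h_v,n+1)$, the actions in row $i=\sigma_n$ lead to the points $(k_{v+i-j},n)$. Each $b_{v'}$ with $v'\ne v$ leads to $(o,n)\in K(U)$. Hence $(h_v,n+1)\in G_v(U)\subseteq U$. Since $b_v$ leads to $(h_{\sigma_n},n)\in U$, this point lies in $H_v(U)$.

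Thus $U$ is an infinite member of $\B$, and so it contains $\infty$. All the maps $\nx_a$ fix $\infty$, and $\infty\notin p$. Hence $\infty\in K(U)$.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:main}
Let $T$ be a monad on $\mathsf{Set}$, let $\lambda$ be a monotone predicate lifting whose transpose is a monad morphism, and let $\Ax$ be one-step sound and complete. For $O\subseteq\{*,\times,d\}$, the logic $\Log_O$, whose language includes both choices and both tests, is weakly complete for $T$-models if and only if both of the following hold:
\begin{enumerate}
\item if $*\in O$, then $d\notin O$ and $\lambda$ has joins;
\item if $\times\in O$, then $d\notin O$ and $\lambda$ has meets.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency is Corollary~\ref{cor:complete}. Suppose that one of the conditions fails. We replace each atomic action $a$ in $\chi$ by an action $\bar a$ that preserves disjointness in all $T$-models and equals $a$ in $\B$. The resulting formula $\bar\chi$ is valid by Lemma~\ref{lem:valid}, and it fails in $\B$ by Lemma~\ref{lem:false}. If it can be written as an $O$-formula, then it is underivable by Propositions~\ref{prop:sound} and~\ref{prop:defined}. There are three cases. In each of them $\bar a=a$ in $\B$, because $a$ is a Boolean endomorphism there.

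\emph{Case 1: $O$ contains $d$ and an iteration.}
Put $\bar a=a\cap a^d$. If $U$ and $V$ are disjoint, then $a(U)\subseteq a(X\setminus V)$, which is disjoint from $a^d(V)$. Since $\alpha^*=((\alpha^d)^\times)^d$, we can write $\bar\chi$ as an $O$-formula.

\emph{Case 2: $*\in O$ and $\lambda$ does not have joins.}
Put $\bar a=(\neg\dm a\bot)?;a$. Suppose that $t\in TX$ satisfies $\Diamond U$ and $\Diamond V$ for disjoint sets $U,V$, but does not satisfy $\Diamond\emptyset$. By naturality and monotonicity, its image under the characteristic map of $U$ satisfies $\Diamond W$ exactly for the nonempty $W\subseteq\{0,1\}$. This is excluded, so $\bar a$ preserves disjointness.

\emph{Case 3: $\times\in O$ and $\lambda$ does not have meets.}
Put $\bar a=(\dm a\top)?;a^d$. The argument of Case~2, with $\Box$ in place of $\Diamond$, shows that $\bar a$ preserves disjointness. Rewrite each of the three modalities of $\bar\chi$ outside tests by $\dm\alpha\psi=\neg\dm{\alpha^d}\neg\psi$, and push dual inwards. The result is a $\{\times\}$-formula with the same value in $\B$ and in every $T$-model.
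\end{proof}

The theorem and Example~\ref{ex:monads} give the following instances.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item Over monotone neighbourhood models, $\Log_{\{*,\times\}}$ is weakly complete. This is dual-free GL with both choices, both tests and both iterations.
\item Over Kripke models with the diamond, $\Log_{\{*\}}$, a version of concurrent PDL \cite{Peleg}, is weakly complete. It becomes incomplete when either $\times$ or $d$ is added.
\item Over total deterministic models, $\Log_O$ is incomplete whenever $O$ contains an iteration.
\item For every $T$, $\lambda$ and $\Ax$ satisfying the standing assumptions, $\Log_{\{*,d\}}$ is incomplete.
\end{enumerate}
\end{corollary}

For $T=\Mon$, the logic in item~4 is Parikh's system with $\cap$ and $!$ added as abbreviations. So the completeness statement in \cite[Theorem~8]{EHKMV} does not hold.

\section{Conclusion}

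For languages with both choices and without dual, the completeness of fixpoint induction depends only on which Boolean functions of two arguments the monad represents. With dual and iteration, no monad gives completeness, but every valid formula whose negation is tame is still derivable.

Three questions remain. First, Theorem~\ref{thm:main} keeps both choices in the language, and Corollary~\ref{cor:complete} settles only some of the smaller signatures. Second, we used the monad multiplication only to obtain the Separation Lemma. This suggests looking for a criterion for arbitrary functors, stated directly in terms of that lemma. Third, tameness is only a sufficient condition on an individual formula. We do not know whether derivability in the incomplete logics $\Log_O$ is decidable.

\end{document}
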